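# Dimension-Free Information Bound for Random High-Temperature Boltzmann Machines and its Application to Nearly Sample-Optimal Training at Any Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a Boltzmann machine is a difference of convex functions (DC) program. The stochastic DC algorithm converges linearly when gradients can be sampled and a Polyak-Łojasiewicz condition holds. We prove a local version of that condition for dense machines with $N$ units, including deep machines of any fixed depth. We assume independent Gaussian weights of variance $O(1/N)$ at high temperature ($\beta<1/4$), dense connections from every hidden unit to the visible ones through boundedly many layers, and no almost constant unit. With high probability, the visible units then retain a fraction of the complete-data Fisher information that is independent of $N$, in every direction. We also compute an initial point inside the region of linear convergence. The resulting polynomial-time algorithm recovers all weights to Frobenius error $\epsilon$, up to relabeling of hidden units, from $\tilde O(N^2/\epsilon^2)$ visible samples. For dense deep machines this is optimal up to logarithms, even for a learner that observes the hidden units.

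## 1 Introduction

Methods for nonconvex learning problems are usually guaranteed to reach only a stationary point. One hopes that additional structure gives more. A widely used structure is the DC program

$$\underset{\theta}{\text{minimize}}\;\; f(\theta)=g(\theta)-h(\theta),\qquad g,h\text{ convex}.\tag{1}$$

Nitanda and Suzuki [1] introduced the stochastic proximal DC algorithm (SPD) for (1). They showed that it extends the EM algorithm on Boltzmann machines (BMs), and they used it to train deep Boltzmann machines (DBMs) [2] without layerwise pre-training.

Their theory does not say whether a DBM is actually learned. Its fast rate assumes a Polyak-Łojasiewicz (PL) condition and access to stochastic gradients, and neither is verified for BMs. The PL condition is especially doubtful when most units are hidden. Most linear combinations of spins then have almost no correlation with any linear function of the data, so one might expect the likelihood to be nearly flat in many directions.

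We show that this does not happen for dense random machines at high temperature, with bounded depth and no almost constant unit (Assumption 1). Nonzero biases and hidden-hidden connections are allowed.

- Every quadratic function $Q$ of all the spins satisfies $\operatorname{Var}\mathbb E[Q\mid v]\ge c\operatorname{Var}Q$, where $v$ denotes the visible spins and $c$ is independent of $N$ (Theorem 1).
- The population negative log-likelihood is strongly convex and smooth on a ball around the truth. The radius and both constants are independent of $N$ (Theorem 2).
- SPD, started from a moment-based initial point, learns all weights in polynomial time with a nearly optimal number of samples (Theorem 3 and Proposition 4). It need not know the architecture.

The proofs rest on *proxies*. For each hidden spin we construct a polynomial in one linear function of $v$ that can replace this spin in all the moments we need, with error $O(N^{-3})$. Proxies give the information bound. They also let us perform an E-step before the parameters are known.

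Table 1: Complexities for accuracy $\epsilon$. Here $L_g$ is the smoothness constant of $g$.

| | Conditions | Guarantee | Outer iterations | Data samples |
|---|---|---|---|---|
| SPD [1] | gradient oracle | gradient norm $\le\epsilon$ | $O(L_g/\epsilon^2)$ | – |
| SPD [1] | oracle, PL constant $C_{\rm PL}$ | gradient norm $\le\epsilon$ | $O(C_{\rm PL}L_g\log\frac1\epsilon)$ | – |
| Theorem 3 | Assumption 1 | weight error $\le\epsilon$ | $O(\log\frac1\epsilon)$ after initialization | $\tilde O(N^2/\epsilon^2)$ |
| Any method | as in Proposition 4 | weight error $\le\epsilon$ | – | $\Omega(N^2/\epsilon^2)$ |

### Related Works

Known learning guarantees for BMs with many hidden units rely on sparsity or small $\ell_1$ norms. They cover locally tree-like graphs [3], ferromagnetic models with small Markov blankets [4], and restricted BMs with sparse latent connections [5] or bounded $\ell_1$ norm at each unit [6]. Our degrees are of order $N$ and our $\ell_1$ norms are of order $\sqrt N$. Some assumption is needed, since worst-case restricted BMs encode sparse parity with noise [4]. Dense random models can be learned when all units are visible [7]. Training of dense restricted BMs has been analyzed for a constant number of hidden units [8]. Size-independent local concavity of a latent Ising likelihood is known on trees [9].

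The link between EM and missing information is classical [10]. Recovering hidden moments by tensor methods and then solving a convex problem appears in [11, 12], under conditional independence assumptions that dense machines lack. Our search for directions adapts the random contractions and spectral clipping of [13, 14]. We also use the cavity method and the TAP equations [15], Pearson's moment equations, and Hermite deconvolution as in [16].

## 2 DC Algorithm for Boltzmann Machines

Let $\sigma\in\{\pm1\}^N$, let $V$ be the set of visible units, and let $v=\sigma_V$. The data are independent copies of $v$ under

$$p_*(\sigma)\propto\exp\Big(\tfrac12(\sigma-\mu)^\top J(\sigma-\mu)+w\cdot\sigma\Big).$$

The weight matrix $J$ is symmetric with zero diagonal. The offsets $\mu\in[-1,1]^N$ and biases $w\in\mathbb R^N$ are deterministic. This is the centered form of a BM [17]. Write $m$ and $\Gamma$ for the mean and covariance of $\sigma$.

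Given a center $\hat m\in[-1,1]^N$, let $\tau(\sigma)$ have coordinates $\sigma_a-\hat m_a$ and $(\sigma_a-\hat m_a)(\sigma_j-\hat m_j)$ for $a<j$. We fit $p_\theta\propto e^{\theta\cdot\tau}$. We write $\theta=(z,A)$, where $z$ is the linear part and $A$ is the symmetric weight matrix. The true parameter $\theta_*$ has $A=J$. The population negative log-likelihood is (1) with

$$g(\theta)=\log\sum_\sigma e^{\theta\cdot\tau(\sigma)},\qquad h(\theta)=\mathbb E_{v\sim p_*}\log\sum_{\sigma:\,\sigma_V=v}e^{\theta\cdot\tau(\sigma)}.$$

An SPD step with proximal weight $L$ uses stochastic gradients to approximately minimize the majorant

$$\phi_k(\theta)=g(\theta)-h(\theta_k)-\nabla h(\theta_k)\cdot(\theta-\theta_k)+\tfrac L2\|\theta-\theta_k\|^2 .$$

Permuting hidden units or flipping their signs does not change the law of $v$. We call such a change a *relabeling*.

## 3 Stochastic Proximal DC Algorithm with Proxies

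**Assumption 1.** *Fix $\beta<1/4$, $K>0$, $\gamma\in(0,1)$ and an integer $\ell$.*

- **(A1)** *The weights $J_{aj}$, $a<j$, are independent $\mathcal N(0,S_{aj})$. The symmetric matrix $S$ has zero diagonal, entries at most $K/N$, and row sums at most $\beta^2$.*
- **(A2)** *Every unit $a$ satisfies $\sum_{k=0}^{\ell}(S^k\mathbf 1_V)_a\ge\gamma$.*
- **(A3)** *With high probability, $1-m_a^2\ge\gamma$ for all $a$.*

"With high probability" means with probability tending to one as $N\to\infty$. Positive constants $c,C$ and those in $O(\cdot)$ depend only on $\beta,K,\gamma,\ell$. The learner knows these four numbers and $N$, but not $S,\mu,w$. Section 5 verifies the assumption for DBMs.

For a tensor $T$, the notation $T(y_1,\dots,y_r)$ means contraction of $r$ slots, and $u^r$ stands for $r$ copies of $u$. We write $\|T\|$ for the injective norm, the supremum of $T$ over tuples of unit vectors. We write $\|T\|_{(j)}$ for the operator norm of the flattening with $j$ row slots. Thus $\|T\|\le\|T\|_{(j)}\le\|T\|_F$.

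Let $\kappa_p$ be the $p$-th cumulant tensor of $\sigma$, and $\kappa_p^V$ that of $v$. Let $P$ be the coordinate projection onto $V$. A *batch* is a fresh set of $\lceil N^2\log^2N\rceil$ samples, and $\hat\kappa_p$ is its empirical cumulant tensor.

### 3.1 Directions

Unit $a$ shows up in the data along the direction

$$x_a=P\Gamma e_a/\|P\Gamma e_a\| .$$

Algorithm 1 finds these directions. Its constants are chosen in the proof.

> **Algorithm 1** (Directions)
>
> 1. Take a batch. For $p=3,4$, find by convex programming a symmetric $T_p$ with $\|T_p-\hat\kappa_p\|_{(2)}\le(\log N)^{-1/3}$ and $\|T_p\|_{(1)}\le C_1$.
> 2. For each $p$, repeat $N^{C_2}$ times. Draw a standard Gaussian tensor $G$ of order $p-2$. Let $u$ be a unit eigenvector of $T_p(G)$ for the eigenvalue of largest modulus. Keep $(u,p)$ if $|T_p(u^p)|\ge c_1$ and $\|T_p(u^{p-2})-T_p(u^p)uu^\top\|\le c_2$.
> 3. Retain a maximal subset in which distinct vectors satisfy $|u\cdot u'|<1/2$.
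> 4. For $\lceil\log_2N\rceil$ rounds, take a batch and replace each $u$ by $\hat\kappa_p(u^{p-1})$, normalized.
> 5. **Return** the vectors with $\|u\|_\infty\le N^{-1/10}$.

### 3.2 Proxy-SPD

The variable $x_a\cdot v$ behaves like a multiple of $\sigma_a$ plus Gaussian noise. We remove the noise in expectation with a polynomial that is very flat at $\pm1$:

$$\Lambda(x)=\int_0^x(1-y^2)^{29}dy\Big/\int_0^1(1-y^2)^{29}dy .$$

Let $u_a$ be a unit vector, and let $\hat k_1,\dots,\hat k_4$ estimate the first four cumulants of $u_a\cdot v$. Let $q$ be the positive root of $\hat k_3^2/q-2q^2=\hat k_4$, and set

$$d=\frac{\hat k_3}{q},\qquad\hat\lambda=\sqrt{q+d^2/4},\qquad\hat s=\frac{\hat k_2-q}{\hat\lambda^2},\qquad X_a=\frac{u_a\cdot v-\hat k_1-d/2}{\hat\lambda}.$$

The *proxy* of a hidden unit $a$ is

$$\psi_a(v)=\big(e^{-\hat s\partial^2/2}\Lambda\big)(X_a),\tag{2}$$

where $\partial$ is differentiation, so that the exponential series is finite. For a visible unit, set $\psi_a=\sigma_a$.

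Fix $2\beta<\rho_0<\rho<1/2$. In Algorithm 2, all model and posterior samples come from Glauber dynamics.

> **Algorithm 2** (Proxy-SPD)
>
> **Input:** $\epsilon\in(0,1/2)$. Set $M=\lceil C\log(1/\epsilon)\rceil$ and $n=\lceil CN^2\epsilon^{-2}\log(N/\epsilon)\rceil$.
>
> 1. Run Algorithm 1. Use a batch to build a proxy for each returned vector.
> 2. Let $\hat m$ be a batch average of $\psi(v)$, clipped to $[-1,1]^N$. Let $\hat\tau$ be the average of $\tau(\psi(v))$ over another batch.
> 3. Obtain $\theta_1$ by $N^6$ steps of averaged projected stochastic gradient descent on $g(\theta)-\hat\tau\cdot\theta$ over $\{\|A\|\le\rho,\ \|z\|\le N\}$.
> 4. For $k=1,\dots,M$:
>    - Estimate $\nabla h(\theta_k)$ from $n$ fresh data points, with one posterior sample each.
>    - Obtain $\theta_{k+1}$ by $M$ gradient steps of size $1/(2L)$ on $\phi_k$, starting at $\theta_k$. Estimate each $\nabla g$ from $n$ model samples.
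> 5. **Return** $\hat\theta=\theta_{M+1}$ and its weight matrix $\hat J$.

## 4 Analysis

Assumption 1 is in force unless stated otherwise, and $\eta=N^{-1/5}$. The proofs are in the supplement that follows the references.

### 4.1 Proxies

The first proposition shows that every unit produces a non-Gaussian direction, and that every such direction correlates with a unit.

**Proposition 1.** *With high probability the following hold.*

1. *For all $a\ne j$, $\|P\Gamma e_a\|\ge c$ and $|x_a\cdot x_j|\le C\eta$. Moreover, $\|x_a\|_\infty\le C\eta$ for hidden $a$, and $\|x_a\|_\infty\ge c$ for visible $a$.*
2. *For each $a$ there are numbers $\omega_{3,a},\omega_{4,a}$ with $\max_p|\omega_{p,a}|\ge c$ and $\|\kappa_p^V(x_a)-\omega_{p,a}x_a^{\otimes(p-1)}\|\le C\eta$ for $p=3,4$.*
3. *Every unit vector $u$ satisfies $|\kappa_3(u^3)|+|\kappa_4(u^4)|\le C(\|\Gamma u\|_\infty+N^{-1/10})$.*

Rough directions already give very accurate proxies.

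**Proposition 2.** *With high probability the following holds. Suppose that for every hidden $a$, $\|u_a-x_a\|=O(\eta)$ and the four cumulant estimates have error $O(\eta)$. Then*

$$\big|\mathbb E[(\psi_a-\sigma_a)G]\big|\le CN^{-3}$$

*whenever $G$ is a product of at most three factors, each a spin or a proxy $\psi_j$ with $j\ne a$.*

### 4.2 Missing Information

**Theorem 1.** *With high probability, every polynomial $Q(\sigma)$ of degree at most two satisfies*

$$\operatorname{Var}\mathbb E[Q\mid v]\ \ge\ c\operatorname{Var}Q .$$

For $Q=\xi\cdot\tau$, the two variances are the observed-data and complete-data Fisher information in direction $\xi$. Equivalently, $\nabla^2h(\theta_*)\preceq(1-c)\nabla^2g(\theta_*)$.

### 4.3 Polyak-Łojasiewicz Condition

**Theorem 2.** *There are constants $\alpha,L,r>0$ such that, with high probability, for every center with $\|\hat m-m\|\le1$ and every $\theta$ with $\|\theta-\theta_*\|\le r$,*

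$$\alpha I\preceq\nabla^2f(\theta)\preceq\nabla^2g(\theta)\preceq LI .$$

*In particular, $f(\theta)-\min f\le\|\nabla f(\theta)\|^2/(2\alpha)$ on this ball.*

### 4.4 Total Complexity

**Proposition 3.** *With high probability, Algorithm 1 returns exactly one vector for each hidden unit $a$, and this vector is within $C\eta$ of $\pm x_a$.*

Propositions 2 and 3 place $\theta_1$ in the ball of Theorem 2, which gives the learning guarantee.

**Theorem 3.** *For every $\epsilon\in(0,1/2)$, Algorithm 2 uses $O(N^2\epsilon^{-2}\log^3(N/\epsilon))$ visible samples and time $N^{C}\epsilon^{-2}\log^{C}(2/\epsilon)$. With high probability, after a relabeling,*

$$\|\hat J-J\|_F\le\epsilon\qquad\text{and}\qquad\mathrm{KL}(p_*\,\|\,p_{\hat\theta})\le\epsilon^2 .$$

The divergence is between joint laws of all $N$ spins. It follows that $f(\hat\theta)\le\min f+\epsilon^2$. The exponent $C$ in the running time may depend on the depth.

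**Proposition 4.** *Assume (A1) and $\sum_{a,j}S_{aj}\ge\gamma N$. Let $N$ be large and $\epsilon\le1/2$. Any estimator that attains $\|\hat J-J\|_F\le\epsilon$ up to relabeling, with probability at least $1/2$, needs $cN^2/\epsilon^2$ samples. This holds even if all spins are observed.*

## 5 Deep Boltzmann Machines

Condition (A3) is immediate when $\mu=w=0$, because then $m=0$. More generally, the mean activations can be prescribed.

**Proposition 5.** *Assume (A1), $|\mu_a|\le1-\gamma_0$ for a fixed $\gamma_0>0$, and*

$$w_a=\operatorname{artanh}\mu_a+\mu_a\sum_jS_{aj}(1-\mu_j^2).\tag{3}$$

*Then $\max_a|m_a-\mu_a|=o(1)$ with high probability.*

**Corollary 1.** *Consider a DBM with a fixed number $\ell$ of hidden layers that satisfies the hypotheses of Proposition 5. Suppose that every layer has at least $\gamma_0N$ units and that weights between adjacent layers have variance at least $\gamma_0/N$. Then Theorems 1–3 and Proposition 4 apply.*

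Indeed, a unit $a$ in layer $k$ has $(S^k\mathbf 1_V)_a\ge\gamma_0^{2k}$, which gives (A2). The hidden layers may be wider than the visible one by any constant factor.

### 5.1 The EM Algorithm

Population EM is the exact DC step without the proximal term [1]. Suppose $\|\theta-\theta_*\|\le\alpha r/(4L)$. By Theorem 2 the step has length at most $\|\nabla f(\theta)\|/\alpha\le r/4$, and it lowers $f$ by at least $\|\nabla f(\theta)\|^2/(2L)$. It therefore multiplies $f-\min f$ by at most $1-\alpha/L$. If EM starts within $\sqrt{\alpha/L}\cdot\alpha r/(4L)$ of $\theta_*$, all iterates stay in this region. Thus EM also converges locally at a rate independent of $N$.

## 6 Conclusion

Under Assumption 1, hiding units costs a constant factor in Fisher information and in the local rate of SPD and EM. For dense DBMs it costs at most logarithmic factors in the sample size of polynomial-time learning. The constants are large and deteriorate with depth, so we do not propose the initialization as a practical method. We do not treat low temperature, growing depth, misspecified data, or SPD from a random starting point.

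## References

[1] A. Nitanda and T. Suzuki. Stochastic difference of convex algorithm and its application to training deep Boltzmann machines. *AISTATS*, 2017.

[2] R. Salakhutdinov and G. Hinton. Deep Boltzmann machines. *AISTATS*, 2009.

[3] A. Anandkumar and R. Valluvan. Learning loopy graphical models with latent variables: Efficient methods and guarantees. arXiv:1203.3887.

[4] G. Bresler, F. Koehler, A. Moitra, and E. Mossel. Learning restricted Boltzmann machines via influence maximization. arXiv:1805.10262.

[5] G. Bresler and R.-D. Buhai. Learning restricted Boltzmann machines with sparse latent variables. arXiv:2006.04166.

[6] S. Goel, A. Klivans, and F. Koehler. From Boltzmann machines to neural networks and back again. arXiv:2007.12815.

[7] J. Gaitonde and E. Mossel. A unified approach to learning Ising models: Beyond independence and bounded width. arXiv:2311.09197.

[8] Y. Xu, F. Krzakala, and L. Zdeborová. Learning with restricted Boltzmann machines: Asymptotics of AMP and GD in high dimensions. arXiv:2505.18046.

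[9] D. Clancy, H. Lyu, S. Roch, and A. Sly. Likelihood landscape of binary latent model on a tree. Preprint, 2025.

[10] A. Dempster, N. Laird, and D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*, 1977.

[11] A. Chaganty and P. Liang. Estimating latent-variable graphical models using moments and likelihoods. *ICML*, 2014.

[12] S. Park, E. Yang, and J. Shin. Sequential local learning for latent graphical models. arXiv:1703.04082.

[13] T. Ma, J. Shi, and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.

[14] T. Schramm and D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. *COLT*, 2017.

[15] M. Talagrand. *Mean Field Models for Spin Glasses*, Vol. I. Springer, 2011.

[16] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

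[17] G. Montavon and K.-R. Müller. Deep Boltzmann machines and the centering trick. In *Neural Networks: Tricks of the Trade*, 2012.

[18] A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

[19] R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. arXiv:2007.08200.

[20] R. Adamczak, M. Kotowski, B. Polaczyk, and M. Strzelecki. A note on concentration for polynomials in the Ising model. *Electron. J. Probab.*, 2019.

[21] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[22] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

---

# Supplement: Proofs

A vector or tensor written as $O(\cdot)$ is measured in the norm $\|\cdot\|$. All polynomial degrees and tensor orders are bounded by absolute constants.

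## A Cumulants at High Temperature

Consider a symmetric matrix with independent centered Gaussian entries, variances at most $s_*^2$, and row sums of variances at most $s^2$. For each fixed $\delta>0$, its norm is at most $(2+\delta)s+C_\delta s_*\sqrt{\log N}$ with high probability [18]. Hence $\|J\|\le\rho_0$ with high probability.

Call a law proportional to $\exp(\frac12\sigma^\top A\sigma+y\cdot\sigma)$ *tame* if $\|A\|\le\rho$. The field $y$ is arbitrary. Let $D_iF$ be the change in $F$ when spin $i$ is flipped. Theorem 1 of [19], applied to $A+\rho I$, gives for tame laws

$$\operatorname{Var}F\le\frac1{1-2\rho}\sum_i\mathbb E\operatorname{Var}(F\mid\sigma_{-i})\le C\sum_i\mathbb E(D_iF)^2.\tag{4}$$

By Section 3 of [19], Glauber dynamics for a tame law reaches total variation error $\delta$ in $O(N^2+N\|y\|_1+N\log(1/\delta))$ steps. Conditioning on spins preserves tameness.

Part (i) of the next lemma is a standard iteration of (4); compare [20].

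**Lemma 1.** *Under a tame law:*

1. *Every polynomial $F$ on $\mathbb R^N$ of bounded degree satisfies $\operatorname{Var}F\le C\sum_{j\ge1}\|\mathbb E\nabla^jF\|_F^2$.*
2. *The cumulants satisfy $\|\kappa_k\|_{(j)}\le C$ for $1\le j<k$.*
3. *For all $t$, $\mathbb Ee^{t\cdot(\sigma-\mathbb E\sigma)}\le e^{C\|t\|^2}$.*

*Proof.* (i) Taylor's formula gives $D_iF=\sum_{j\ge1}(-2\sigma_i)^j\partial_i^jF/j!$. So (4) yields $\operatorname{Var}F\le C\sum_{j\ge1}\mathbb E\|\nabla^jF\|_F^2$. Applying this to the entries of $\nabla^jF$,

$$\mathbb E\|\nabla^jF\|_F^2\le\|\mathbb E\nabla^jF\|_F^2+C\sum_{i>j}\mathbb E\|\nabla^iF\|_F^2 .$$

Downward induction on $j$ proves (i).

(ii) Let $\mathcal K(t)=\log\mathbb Ee^{t\cdot\sigma}$ and $W_j=\nabla_t^je^{t\cdot\sigma-\mathcal K(t)}|_{t=0}$. For $j\ge1$, the polynomial $\langle W_j,T\rangle$ has mean zero. Its only nonzero expected derivative is the $j$-th, which equals $j!\operatorname{Sym}T$. By (i), its $L^2$ norm is at most $C\|T\|_F$. Hence $\|\mathbb E\,W_j\otimes W_{k-j}\|_{(j)}\le C$.

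Now differentiate $e^{\mathcal K(s+t)-\mathcal K(s)-\mathcal K(t)}$ at zero. This writes $\mathbb E\,W_j\otimes W_{k-j}$ as $\kappa_k$ plus tensor products of lower cumulants, each having both a row slot and a column slot. Those products have bounded operator norm by induction on $k$.

(iii) Every tilted law is tame, so $\|\nabla^2\mathcal K\|\le C$ everywhere. ∎

## B Removing One Unit

Fix a unit $a$, and put $b=Je_a$ and $s_\pm=\pm1-\mu_a$. Delete unit $a$ and its weights. For the remaining *cavity* machine, which is independent of $b$, define

$$\Phi(y)=\log\mathbb E_{\rm cav}\exp\sum_{j\ne a}y_j(\sigma_j-\mu_j),\qquad\chi_k(s)=\nabla^k\Phi(sb),\qquad\chi=\chi_2(0).$$

For $k\ge2$, $\chi_k(s_\pm)$ is the $k$-th cumulant of $\sigma$ given $\sigma_a=\pm1$. We have $\chi_k(s)(e_a)=0$ and $\frac d{ds}\chi_k(s)=\chi_{k+1}(s)(b)$.

Call a vector *admissible* if it is within $O(\eta)$ of a combination of $b$, $P\chi b$ and $e_a$ with bounded coefficients.

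**Lemma 2.** *Under (A1), with high probability, for all $a$:*

1. *$\|\chi_k(s)(y_1,\dots,y_r)\|\le C\eta^r$ for all admissible $y_i$, $|s|\le2$, $1\le r<k$ and $3\le k\le300$.*
2. *$\|\chi_k(0)(b,b)-\sum_jS_{aj}\chi_k(0)(e_j,e_j)\|\le\eta^3$ for $k=4,5$.*
3. *For $B\in\{\chi,\ \chi P\chi,\ \chi P\chi P\chi\}$, we have $\|Bb\|_\infty\le\eta$ and $|b^\top Bb-\sum_jS_{aj}B_{jj}|\le\eta$.*

*Proof.* Condition on a cavity weight matrix of norm at most $\rho_0$. Write $b=N^{-1/2}Dz$, with $z$ standard Gaussian and $\|D\|\le\sqrt K$. We show that each claim fails with probability $O(N^{-2})$, which allows a union bound over $a$.

Claim (iii) follows from Gaussian tail bounds for linear and quadratic forms, because $\|B\|\le C$. For (i), multilinearity and Lemma 1 reduce the claim to $y_i\in\{b,P\chi b\}$.

*Claim (i) for $r\ge2$.* An expression has *type $(r,t)$* if it is some $\chi_k(s)$ in which

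- $r$ slots are filled by vectors $N^{-1/2}B_iz$,
- $t$ pairs of slots are filled by matrices $B_i'/N$, and
- at least one slot is free.

Here the matrices $B_i,B_i'$ are nonrandom and have bounded norm. Fix $q\ge2$, and let $e(r,t)$ bound the $L^q$ norm of the Frobenius norm of such expressions. Lemma 1(ii) gives $e(0,t)\le CN^{-t/2}$ for $t\ge1$. It also gives $e(0,0)\le C\sqrt N$, as $k\ge2$ throughout.

We use Meyer's inequality [21, §1.5]:

$$\Big\|\sum_i(z_iU_i-\partial_iU_i)\Big\|_{L^q}\le C_q\big(\|U\|_{L^q}+\|\nabla U\|_{L^q}\big).$$

It extends to tensor-valued $U_i$, with Frobenius norms, by pairing with an independent Gaussian tensor. Write an expression of type $(r,t)$ as $\sum_iz_iU_i$ by expanding its first vector. A derivative in $z$ falls either on the field $sb$ or on another vector. In $\sum_i\partial_iU_i$, it joins two slots by a bounded matrix divided by $N$. Omitting terms with a negative index,

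$$e(r,t)\le C\big[N^{-1/2}e(r-1,t)+N^{-1}e(r-2,t)+e(r-1,t+1)+e(r-2,t+1)\big].$$

Induction on $r$ gives $e(1,0)\le C$, and $e(r,t)\le CN^{-r/4-t/2}$ whenever $r\ge2$ or $t\ge1$. The $s$-derivative of an expression of type $(r,0)$ has type $(r+1,0)$. So the bound also holds for the supremum over $|s|\le2$. Markov's inequality with large $q$ proves the claim.

*Claim (i) for $r=1$, and claim (ii).* Let $Z$ be $\chi_k(0)(y_1)$ with $r=1$, or the tensor in (ii) with $r=2$. It has at least two free slots. View it as a matrix with one row slot.

By Wick's formula, $\mathbb E\operatorname{tr}(ZZ^\top)^q$ is $N^{-qr}$ times a bounded number of tensor networks. Each network is a cycle of $2q$ tensors with extra edges, and every extra edge joins two different tensors. Fix the index on one row edge of the cycle, in one of $N$ ways, and order the tensors along the resulting path. Each tensor maps its backward slots to its forward slots. Both sets are nonempty, so this map has bounded norm by Lemma 1(ii). The network is a composition of these maps tensored with identities, and is therefore bounded.

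Thus $\mathbb E\|Z\|_{(1)}^{2q}\le C_qN^{1-qr}$. With large $q$, this gives $\|Z\|\le N^{-r/2+1/10}$ with the required probability. That proves (ii), and proves (i) at $s=0$. For other $s$, integrate the bound for $r=2$. ∎

We record two consequences. Sum over $\sigma_a$ under a tilt $e^{t\cdot\sigma}$. Up to an affine function of $t$,

$$\mathcal K(t)=\tfrac12\sum_\pm\Phi(t+s_\pm b)+\log\cosh\zeta(t),\qquad\zeta(t)=w_a+t_a+\tfrac12\int_{s_-}^{s_+}\nabla\Phi(t+sb)\cdot b\,ds,$$

and the tilted mean of $\sigma_a$ is $\tanh\zeta(t)$.

Put $c_a=e_a+\chi b$. Lemma 2(i) gives $\nabla\zeta(0)=c_a+O(\eta)$. For $p\ge2$ it also gives $\nabla^p\zeta(0)=O(\eta)$ and $\chi_p(s)=\chi_p(0)+O(\eta)$. By the chain rule,

$$\kappa_p=\chi_p(0)+k_{p,a}\,c_a^{\otimes p}+O(\eta),\qquad p=2,3,4.\tag{5}$$

Here $k_{p,a}$ are the cumulants of $\sigma_a$:

$$k_{2,a}=1-m_a^2,\qquad k_{3,a}=-2m_ak_{2,a},\qquad k_{4,a}=-2(1-3m_a^2)k_{2,a}.$$

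Next let $\varphi(s)=\Phi(t+sb)$, and let $m$ denote the tilted mean. Conditioning on $\sigma_a$ gives $(J(m-\mu))_a=\sum_\pm\frac{1\pm m_a}2\varphi'(s_\pm)$. The trapezoid rule then gives the exact TAP-type identity

$$\operatorname{artanh}m_a+m_aO_a=w_a+t_a+(J(m-\mu))_a+R_a,\tag{6}$$

$$O_a=\tfrac12\int_{s_-}^{s_+}\varphi''(s)\,ds\ge0,\qquad R_a=-\tfrac14\int_{s_-}^{s_+}(s_+-s)(s-s_-)\varphi'''(s)\,ds .$$

## C Proof of Proposition 1

**Part (i).** By (5) and Lemma 2(iii),

$$\Gamma e_a=(1-m_a^2)c_a+O(\eta),\qquad\Gamma e_j=\chi e_j+O(\eta)\quad(j\ne a).\tag{7}$$

Let $\lambda_a=\|Pc_a\|$. Lemma 2(iii), (7) and (A3) give

$$\lambda_a^2=\mathbf 1_V(a)+\sum_jS_{aj}\|P\chi e_j\|^2+O(\eta)\ \ge\ \mathbf 1_V(a)+\gamma^2\sum_jS_{aj}\lambda_j^2-C\eta .$$

Iterating and using (A2), we get $\lambda_a^2\ge\gamma^{2\ell+1}-C\eta$. Hence $\|P\Gamma e_a\|\ge c$, and

$$x_a=Pc_a/\lambda_a+O(\eta)$$

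is admissible. Together with $\|\chi b\|_\infty\le\eta$, this gives both bounds on $\|x_a\|_\infty$.

For $j\ne a$, (7) shows that $x_j$ is within $O(\eta)$ of a bounded multiple of $P\chi e_j$. Lemma 2(iii) therefore gives $|x_a\cdot x_j|\le C\eta$. In the same way,

$$|\chi_2(s_\pm)(x_a,y)|\le C\eta\quad\text{for }y=e_j\ (\text{any }j)\text{ and }y=x_j\ (j\ne a).\tag{8}$$

**Part (ii).** Contract (5) with $x_a$ and use Lemma 2(i). This gives the claim with $\omega_{p,a}=k_{p,a}\lambda_a^p$. The numbers $m_a$ and $1-3m_a^2$ cannot both be small, so $\max_p|\omega_{p,a}|\ge c$.

**Part (iii).** Tilt along $u$, and write $(j)$ for the $j$-th derivative at zero tilt. Then $m^{(1)}=\Gamma u$ and $m^{(j)}=\kappa_{j+1}(u^j)$, and these vectors have bounded norm. By Lemma 2(i), $O_a^{(j)}=O(\eta^2)$ and $R_a^{(j)}=O(\eta^3)$ for $j\ge1$.

Differentiate (6) $j$ times, for $j\in\{2,3\}$. The nonlinear terms from $\operatorname{artanh}$ are bounded multiples of $m_a^{(1)}m_a^{(1)}$ or $m_a^{(1)}m_a^{(2)}$. The mixed terms from $m_aO_a$ have total Euclidean norm $O(\eta^2)$. The coefficient of $m_a^{(j)}$ is $(1-m_a^2)^{-1}+O_a\ge1$. Since $\|J\|\le1/2$ and $\sqrt N\eta^3=N^{-1/10}$,

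$$\tfrac12\|m^{(j)}\|\le\|O^{(j)}\|+C\big(\|\Gamma u\|_\infty+N^{-1/10}\big).\tag{9}$$

It remains to bound $O^{(j)}$. Let $\bar m$ and $\bar m_\pm$ be the tilted cavity means at $s=0$ and $s=s_\pm$, with zero in coordinate $a$. The cavity variance of $\sigma_i$ is $1-\bar m_i^2$, so Lemma 2(i)–(ii) gives

$$O_a^{(j)}=-\sum_iS_{ai}(\bar m_i^2)^{(j)}+O(\eta^3)=-2\sum_iS_{ai}\bar m_i\bar m_i^{(j)}+O(\eta^3).$$

In the last step, the products of two derivatives contribute $O(1/N)$. Furthermore,

$$m-\bar m=m_ae_a+\sum_\pm\tfrac{1\pm m_a}2(\bar m_\pm-\bar m).\tag{10}$$

The differences $\bar m_\pm-\bar m$ are bounded, and their derivatives are $O(\eta)$ by Lemma 2(i). Hence $\|m^{(j)}-\bar m^{(j)}\|\le C(\eta+|m_a^{(j)}|)$. The rows of $S$ have Euclidean norm at most $K/\sqrt N$, and $\|S\|\le1/16$. Therefore

$$\|O^{(j)}\|\le\tfrac18\|m^{(j)}\|+CN^{-1/10}.$$

Substituting in (9) proves (iii). ∎

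## D Proof of Proposition 2

Let $a$ be hidden, and write $\lambda=\lambda_a$, $q_0=\lambda^2(1-m_a^2)\ge c$ and $d_0=-2\lambda m_a$. The vector $u_a$ is admissible. By (5), up to errors $O(\eta)$,

$$\hat k_2=\chi(u_a,u_a)+q_0,\qquad\hat k_3=q_0d_0,\qquad\hat k_4=q_0d_0^2-2q_0^2 .$$

The function $q\mapsto\hat k_3^2/q-2q^2$ has derivative at most $-4q$. So the root $q$ exists and is unique, and $(q,d,\hat\lambda)=(q_0,d_0,\lambda)+O(\eta)$.

Condition on $\sigma_a$ for the rest of the proof. By (7), the mean of $X_a$ is $\sigma_a+\delta_1$ with $\delta_1=O(\eta)$. Its variance is $\hat s+\delta_2$ with $\delta_2=O(\eta)$. Its higher cumulants $\delta_i$ are $O(\eta^{i-1})$ by Lemma 2(i). In all cases $|\delta_i|\le C\eta^{i/2}$.

Let $\Psi=e^{-\hat s\partial^2/2}\Lambda-\sigma_a$, so that $\Psi(X_a)=\psi_a-\sigma_a$. The moment-cumulant formula gives

$$\alpha_j:=\mathbb E\Psi^{(j)}(X_a)=\Big[\exp\Big(\sum_{i\ge1}\frac{\delta_i\partial^i}{i!}\Big)\partial^j(\Lambda-\sigma_a)\Big](\sigma_a).$$

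The coefficient of $\partial^n$ in the exponential is $O(\eta^{n/2})$, and $\Lambda-\sigma_a$ has a zero of order $30$ at $\sigma_a$. Hence

$$|\alpha_j|\le C\eta^{\max(30-j,\,0)/2}.$$

Let $\mathbb E_t$ denote expectation under the tilt $e^{tX_a}$. The polynomials $W_j(x)=\partial_t^j(e^{tx}/\mathbb Ee^{tX_a})|_{t=0}$ satisfy $W_j'=jW_{j-1}$, and $\mathbb EW_j(X_a)=0$ for $j\ge1$. So $\Psi=\sum_j\alpha_jW_j/j!$, and

$$\mathbb E[\Psi(X_a)G]=\sum_{j\le59}\frac{\alpha_j}{j!}\,\partial_t^j\,\mathbb E_tG\big|_{t=0}.$$

Now $\mathbb E_tG$ is a polynomial with bounded coefficients in the joint cumulants of at most three variables, each a spin or an $X_j$ with $j\ne a$. These cumulants are bounded at $t=0$. For the means, this uses the bounded unconditional second moments and (A3).

The $i$-th derivative of a cumulant of order $n$ is a bounded multiple of $\chi_{n+i}(s_\pm)(u_a^i,y_1,\dots,y_n)$, where each $y$ is an $e_j$, or a $u_j$ with $j\ne a$. This is $O(\eta^i)$, by Lemma 2(i) if $n+i\ge3$ and by (8) if $n=i=1$. Therefore $\partial_t^j\mathbb E_tG|_{t=0}=O(\eta^j)$. Every term of the sum is $O(\eta^{15})=O(N^{-3})$. ∎

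## E Proof of Theorem 1

Write $\bar\sigma=\sigma-m$. Up to a constant, $Q=z\cdot\bar\sigma+\frac12\bar\sigma^\top A\bar\sigma$, where $A$ is symmetric with zero diagonal. Put $\nu_a^2=z_a^2+\|Ae_a\|^2$ and $\nu^2=\sum_a\nu_a^2$. Lemma 1(i) gives $\operatorname{Var}Q\le C\nu^2$, so it suffices to prove

$$\operatorname{Var}\mathbb E[Q\mid v]\ge c\nu^2.\tag{11}$$

**Step 1: $\operatorname{Var}Q\ge c\nu^2$.** Define

$$H=w+J(\sigma-\mu),\qquad\xi=\sigma-\tanh H,\qquad G=z+A\bar\sigma,\qquad R=\xi\cdot G .$$

We have $\mathbb E[\xi_a\mid\sigma_{-a}]=0$, and neither $G_a$ nor $Q-\sigma_aG_a$ depends on $\sigma_a$. Thus $\mathbb ER=0$ and

$$\mathbb E[QR]=\sum_a\mathbb E[G_a^2/\cosh^2H_a].$$

The matrix

$$B_{ai}=D_i\xi_a=-2\sigma_i\big(\delta_{ai}-J_{ai}/\cosh^2H_a\big)+O(J_{ai}^2)$$

has bounded operator norm, and

$$D_iR=(B^\top G)_i-2\sigma_i(A\xi)_i-2\sigma_i\langle Be_i,Ae_i\rangle .$$

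By (4), $\mathbb E(A\xi)_i^2\le C\|Ae_i\|^2$ and $\mathbb E\|G\|^2\le C\nu^2$. A second use of (4) gives $\operatorname{Var}R\le C\nu^2$.

The field $H_a$ is sub-Gaussian about its mean. That mean is bounded, because $|\mathbb E\tanh H_a|=|m_a|\le\sqrt{1-\gamma}$. Hence $\mathbb E[G_a^2\cosh^2H_a]\le C\nu_a^2$, and Cauchy–Schwarz gives

$$\mathbb E[G_a^2/\cosh^2H_a]\ge c\,(\mathbb EG_a^2)^2/\nu_a^2 .$$

If $A=0$, then $\mathbb EG_a^2=\nu_a^2$, so $\operatorname{Var}Q\ge(\mathbb E[QR])^2/\operatorname{Var}R\ge c\nu^2$. This proves $\Gamma\succeq cI$. That in turn gives $\mathbb EG_a^2\ge c\nu_a^2$ for general $A$, and the same argument applies.

**Step 2: a visible test function.** Build the proxies from $u_a=x_a$ and the exact cumulants. For visible units put $u_a=e_a$. Write $\bar\psi_a=\psi_a-\mathbb E\psi_a=\Psi_a(u_a\cdot\sigma)$, and set

$$F=z\cdot\bar\psi+\tfrac12\bar\psi^\top A\bar\psi .$$

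Expand $\operatorname{Cov}(F,Q)$ and use Proposition 2 to replace proxies by spins one at a time. This is allowed because $A$ has zero diagonal. The absolute values of the entries of $z$ and $A$ sum to $O(N\nu)$, so

$$\operatorname{Cov}(F,Q)=\operatorname{Var}Q+O(\nu^2/N)\ge c\nu^2 .$$

**Step 3: $\operatorname{Var}F\le C\nu^2$.** The $u_a$ are bounded multiples of columns of $I$ or $P\Gamma$, so their Gram matrix has bounded norm. By Schur's product inequality, so do its entrywise powers. Thus, for $i,j\ge1$, every vector $y$ and every matrix $Y$,

$$\Big\|\sum_ay_au_a^{\otimes i}\Big\|_F\le C\|y\|,\qquad\Big\|\sum_{a,a'}Y_{aa'}u_a^{\otimes i}\otimes u_{a'}^{\otimes j}\Big\|_F\le C\|Y\|_F.\tag{12}$$

All $\Psi_a^{(i)}(u_a\cdot\sigma)$ have bounded moments by Lemma 1(iii). Lemma 1(i) and (12) therefore give $\mathbb E(y\cdot\bar\psi)^2\le C\|y\|^2$. This handles the linear part of $F$.

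The expected derivatives of the quadratic part contain two kinds of terms.

- If both factors are differentiated, the term has the second form in (12), with $|Y_{aa'}|\le C|A_{aa'}|$.
- If only one is differentiated, it has the first form, with $|y_a|=|\mathbb E[\Psi_a^{(i)}\,(A\bar\psi)_a]|\le C\|Ae_a\|$.

Lemma 1(i) now gives $\operatorname{Var}F\le C\nu^2$.

Since $F$ is a function of $v$, we have $\operatorname{Var}\mathbb E[Q\mid v]\ge\operatorname{Cov}(F,Q)^2/\operatorname{Var}F$. This proves (11). ∎

## F Proof of Theorem 2

Write $Q_\xi=\xi\cdot\tau$. Choose a constant $r_0$ so that $p_\theta$ is tame whenever $\|\theta-\theta_*\|\le r_0$. Let $m_\theta$ be the mean of $p_\theta$. Lemma 1(i) gives

$$\nabla^2g(\theta)[\xi,\xi]=\operatorname{Var}_\theta Q_\xi\le C(1+\|m_\theta-\hat m\|)^2\|\xi\|^2 .$$

The derivative of $m_\theta$ in a unit direction $\xi$ is $\operatorname{Cov}_\theta(\sigma,Q_\xi)$, which has norm at most $C(1+\|m_\theta-\hat m\|)$. By Grönwall's inequality, $\|m_\theta-\hat m\|\le C$ on the ball. So $\nabla^2f\preceq\nabla^2g\preceq LI$ there.

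Consequently, $\log\mathbb E_\theta e^{Q_\xi-\mathbb E_\theta Q_\xi}\le L\|\xi\|^2/2$ when $\|\theta-\theta_*\|\le r_0/2$ and $\|\xi\|\le r_0/2$. The centered $Q_\xi$ are thus sub-exponential with scale $C\|\xi\|$. In particular, $\|\nabla^3g\|\le C$ on the smaller ball.

By Jensen's inequality, $\tilde Q_\xi=Q_\xi-\mathbb E_*[Q_\xi\mid v]$ is also sub-exponential under $p_*$, with scale $C\|\xi\|$. For $\Delta=\theta-\theta_*$,

$$\frac{p_\theta(\sigma\mid v)}{p_*(\sigma\mid v)}=\frac{e^{\tilde Q_\Delta}}{\mathbb E_*[e^{\tilde Q_\Delta}\mid v]}\le e^{\tilde Q_\Delta}.$$

For unit $\xi$ and small $\|\Delta\|$, it follows that

$$\nabla^2h(\theta)[\xi,\xi]=\mathbb E_*\operatorname{Var}_\theta(Q_\xi\mid v)\le\mathbb E_*[e^{\tilde Q_\Delta}\tilde Q_\xi^2]\le\nabla^2h(\theta_*)[\xi,\xi]+C\|\Delta\| .$$

Therefore $\nabla^2f(\theta)\succeq\nabla^2f(\theta_*)-C\|\Delta\|I$.

Finally, $\nabla^2f(\theta_*)[\xi,\xi]=\operatorname{Var}\mathbb E[Q_\xi\mid v]$. Moving the center from $\hat m$ to $m$ sends $(z,A)$ to $(z+A(m-\hat m),A)$, and this map has a bounded inverse. So (11) gives $\nabla^2f(\theta_*)\succeq cI$, and it remains to take $r$ small. The PL inequality follows because $\theta_*$ minimizes $f$ globally. ∎

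## G Proofs of Proposition 3 and Theorem 3

**Proof of Proposition 3.**

*Estimation.* Let $\bar v=v-\mathbb Ev$. The vector $(\bar v,\bar v\otimes\bar v)$ has norm $O(N)$, and its covariance is bounded by Lemma 1(i). By the matrix Bernstein inequality [22], a batch estimates this covariance with operator error $O((\log N)^{-1/2})$ with high probability. Centering at the empirical mean instead multiplies the estimate on both sides by a matrix $I+O(N^{-1/4})$ and its transpose.

The blocks of this covariance are $\kappa_2^V$, $\kappa_3^V$, and $\kappa_4^V$ plus two permuted copies of $\kappa_2^V\otimes\kappa_2^V$. Hence $\|\hat\kappa_p-\kappa_p^V\|_{(2)}=O((\log N)^{-1/2})$. For large $C_1$, the tensor $\kappa_p^V$ is strictly feasible in step 1, and $\|T_p-\kappa_p^V\|=o(1)$.

Choose $c_1$ so that $\max_p|\omega_{p,a}|\ge2c_1$ for all $a$.

*Every kept vector is near a unit.* Suppose $(u,p)$ passes the test. By Proposition 1(iii), some $a$ has $|x_a\cdot u|\ge c$, with $c$ independent of $c_2$. By Proposition 1(ii), the vector $T_p(u^{p-2})x_a$ is within $o(1)$ of the line through $x_a$. By the test, it is within $c_2$ of $T_p(u^p)(u\cdot x_a)u$. So $u$ is within $O(c_2)$ of $\pm x_a$. For small $c_2$, this also gives $|\omega_{p,a}|\ge c_1/2$.

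*Every unit is found.* Fix $a$, and take $p$ with $|\omega_{p,a}|\ge2c_1$. Decompose $G=Zx_a^{\otimes(p-2)}+G_\perp$ into independent parts. The matrix Gaussian series bound [22] gives

$$\mathbb E\|T_p(G_\perp)\|\le\mathbb E\|T_p(G)\|\le C\|T_p\|_{(1)}\sqrt{\log N}.$$

Let $C_3$ be a large constant. With probability at least $N^{-C_3^2}$, both $Z\ge C_3\sqrt{\log N}$ and $\|T_p(G_\perp)\|\le C\sqrt{\log N}$ hold. In that case

$$T_p(G)/Z=\omega_{p,a}x_ax_a^\top+O(1/C_3).$$

Then $u$ is within $O(1/C_3)$ of $\pm x_a$ and passes the test. With $C_2=C_3^2+1$, all units are found with high probability. By Proposition 1(i), step 3 leaves exactly one vector per unit.

*Refinement.* Let $e$ be the component of $u$ orthogonal to $x_a$. Proposition 1(ii) gives

$$\kappa_p^V(u^{p-1})=\omega_{p,a}(u\cdot x_a)^{p-1}x_a+O(\|e\|^2+\eta).$$

Each coordinate of $\hat\kappa_p(u^{p-1})$ is a polynomial in empirical moments of centered sub-Gaussian variables from a fresh batch. By Markov's inequality for a high moment, its error is at most $N^{-0.9}$ except with probability $O(N^{-3})$. So the error of the whole vector is at most $\eta$.

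For small $c_2$, each round therefore replaces $\|e\|$ by at most $\|e\|/2+C\eta$. After the last round $\|e\|=O(\eta)$. By Proposition 1(i), step 5 keeps exactly the hidden units. ∎

**Proof of Theorem 3.** Replacing $u_a$ by $-u_a$ changes the sign of $\psi_a$. After a relabeling we may therefore assume that $u_a=x_a+O(\eta)$. The four empirical cumulants have error at most $\eta$, as above, so Proposition 2 applies. We first treat all model and posterior samples as exact.

*Initialization.* The proxies have bounded moments, and their first and pairwise moments match those of the spins up to $O(N^{-3})$. Hence $\|\hat m-m\|=o(1)$ with high probability, and

$$\mathbb E\|\hat\tau-\nabla g(\theta_*)\|^2=O(\log^{-2}N).$$

The linear part of $\theta_*$ is $\mathbb EH+J(\hat m-m)$, with $H$ as in Section E. Its entries are bounded. So the feasible set in step 3 contains the ball of Theorem 2.

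That set has diameter $O(N)$, and the stochastic gradients have norm $O(N)$. The standard bound for averaged projected stochastic gradient descent gives expected suboptimality $O(1/N)$. The objective is convex, is $\alpha$-strongly convex on the ball, and has gradient $o(1)$ at $\theta_*$. Therefore $\|\theta_1-\theta_*\|=o(1)$ with high probability.

*SPD steps.* Let $\delta=c\epsilon$ with $c$ small. Since $\|\tau\|\le4N$, Hoeffding's inequality in Hilbert space shows that all gradient estimates have error at most $\delta$ with high probability.

Suppose $\|\theta_k-\theta_*\|\le r/5$. The minimizer $y_*$ of $\phi_k$ is within $\|\nabla f(\theta_k)\|/L\le r/5$ of $\theta_k$. On the ball, $LI\preceq\nabla^2\phi_k\preceq2LI$. By induction, the inner iterates stay in the ball and satisfy

$$\|y_{t+1}-y_*\|\le\tfrac12\|y_t-y_*\|+\delta/L .$$

Hence $\|\theta_{k+1}-y_*\|\le3\delta/L$, and

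$$f(\theta_{k+1})\le\phi_k(\theta_{k+1})\le f(\theta_k)-\frac{\|\nabla f(\theta_k)\|^2}{4L}+\frac{9\delta^2}L .$$

With the PL inequality, this yields

$$\frac\alpha2\|\theta_{k+1}-\theta_*\|^2\le f(\theta_{k+1})-\min f\le\Big(1-\frac\alpha{2L}\Big)^k\big(f(\theta_1)-\min f\big)+\frac{18\delta^2}\alpha .$$

This keeps $\|\theta_{k+1}-\theta_*\|\le r/5$ and closes the induction. After $M$ steps, $\|\hat\theta-\theta_*\|$ is a small multiple of $\epsilon$. Both claims follow from

$$\|\hat J-J\|_F\le\sqrt2\,\|\hat\theta-\theta_*\|,\qquad\mathrm{KL}(p_*\|p_{\hat\theta})\le\tfrac L2\|\hat\theta-\theta_*\|^2 .$$

*Cost.* All sampled laws are tame, with polynomially bounded fields. Run each Glauber chain to error $(\epsilon/N)^C$. Then the whole execution can be coupled to one with exact samples, with high probability. The data consist of $O(\log N)$ batches and $Mn$ further samples. Convex programs and eigenvectors are needed only to inverse polynomial accuracy. This gives the stated bounds. ∎

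## H Proofs of Propositions 4 and 5

**Proof of Proposition 4.** The number $D$ of pairs with $S_{aj}\ge\gamma/(2N)$ is at least $cN^2$. Put $\delta=C_0\epsilon/N$ for a large constant $C_0$. Write $J=\bar J+\Xi$ as a sum of independent Gaussian matrices, where $\Xi_{aj}$ has variance $\min(S_{aj},\delta^2)$. Condition on the event $\{\|\bar J\|\le\rho_0,\ \|\Xi\|\le3\delta\sqrt N\}$, which has probability $1-o(1)$.

Let $\mathbb P$ be the joint law of $\bar J$, $\Xi$ and $n$ complete samples with weights $J$. Let $\mathbb P'$ be the same law with the samples drawn using weights $\bar J$. Applying Lemma 1(i) along the segment from $\bar J$ to $J$,

$$\mathrm{KL}(\mathbb P\|\mathbb P')\le Cn\,\mathbb E\big(\|\Xi\|_F^2+N\|\Xi\|^2\big)\le CC_0^2n\epsilon^2 .$$

Under $\mathbb P'$, the estimate is independent of $\Xi$. By a volume bound, a fixed ball of radius $\epsilon$ contains $\Xi$ with probability at most $2(e\epsilon^2/(\delta^2D))^{D/2}\le2e^{-D}$. There are at most $2^NN!$ relabelings, so the success event $E$ has $\mathbb P'(E)\le e^{-D/2}$. The inequality

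$$\mathbb P(E)\log\frac1{\mathbb P'(E)}\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log2$$

then gives $n\ge cN^2/\epsilon^2$. ∎

**Proof of Proposition 5.** Section B and identity (10) use only (A1). Work at zero tilt, and put $y=m-\mu$. By (10), $\|\bar m-m\|\le C$. Lemma 2 then gives

$$O_a=\sum_jS_{aj}(1-m_j^2)+O(\eta),\qquad R_a=O(\eta).$$

Substituting (3) in (6),

$$\operatorname{artanh}m_a-\operatorname{artanh}\mu_a+O_ay_a=(Jy)_a+\mu_a\sum_jS_{aj}(m_j^2-\mu_j^2)+O(\eta).\tag{13}$$

The left side has modulus at least $|y_a|$. Thus $\|y\|\le(\frac12+\frac18)\|y\|+C\eta\sqrt N$, which gives $\|y\|\le C\eta\sqrt N$. In particular, the sum over $j$ in (13) is $O(\eta)$.

Expanding $\varphi'(s_\pm)$ at zero gives

$$(Jy)_a=b\cdot(\bar m-\mu)+O_ay_a+O(\eta).$$

So (13) implies $|y_a|\le|b\cdot(\bar m-\mu)|+C\eta$. The cavity mean $\bar m$ is independent of $b$. With high probability, for all $a$,

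$$|b\cdot(\bar m-\mu)|\le\frac{\log N}{\sqrt N}\,\|\bar m-\mu\|\le C\eta\log N=o(1).\qquad∎$$
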